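# Policy Evaluation with Subquadratic Memory: A Linear Mask that Hides the Features of Any Finite MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $p$ linear features, gradient-based algorithms for policy evaluation store $O(p)$ numbers and least-squares-based algorithms store $O(p^2)$. We show that this difference can decide whether the features are usable at all. We construct a random *mask*: an exogenous, slowly mixing signal that is appended to the features and linearly mixed with them, the original features receiving a weight $\varepsilon$. The same mask serves for all finite Markov Decision Processes. Least squares removes it with $O(p^2\log\frac1\varepsilon)$ bits and a total squared error $O(p\log\frac1\varepsilon)$. In contrast, for $0<\delta\le1$ and $2^{-p^{\delta/8}}\le\varepsilon\le p^{-20}$, every algorithm with at most $p^{2-\delta}\log_2\frac1\varepsilon$ bits behaves for $\varepsilon^{-\delta/160}$ steps essentially as if it received no features. This holds on-policy and off-policy, with noise, and for randomized and nonlinear algorithms. It also holds in control if the state of the process is counted in the memory. Finally, we give noise-free off-policy problems with well-conditioned features on which LSTD($\lambda$) needs $O(p)$ transitions, whereas algorithms with little memory need a number exponential in the horizon.

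## 1. Introduction

This article is about learning a value function from one trajectory of a Markov Decision Process (MDP), using $p$ linear features. Geist and Scherrer (2013) derive eight recursive off-policy algorithms with eligibility traces for this task. Four are gradient-based and store a few vectors. Four are least-squares-based and store a few matrices. Their experiments favor LSTD($\lambda$) and LSPE($\lambda$), with TD($\lambda$) as a fallback when matrices are too costly.

Much of the convergence theory that they left open has since been supplied (Yu, 2017; Liu et al., 2025; Mahadevan et al., 2026). The practical question behind their comparison is whether one can have the behavior of least squares without its memory. Random projections and low-rank approximations were designed with this aim (Ghavamzadeh et al., 2010; Gehring et al., 2016; Pan et al., 2017).

We give a negative answer that does not rely on a specially chosen MDP. Take any finite MDP with bounded features $\phi$, and replace these by
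$$\psi_t=\big(h_t,\;Wh_t+\varepsilon\,\phi(s_t)\big),$$
where $W$ is a fixed unknown matrix and $h_t$ is a signal unrelated to the MDP. This adds irrelevant features and makes an invertible change of basis, so every function that was representable remains so. We exhibit a slowly mixing process $(h_t)$ for which an algorithm with subquadratic memory cannot distinguish these features from those with $\varepsilon=0$, for a time polynomial in $1/\varepsilon$. Table 1 summarizes the situation.

| | memory (bits) | effect of the mask |
|---|---|---|
| least squares | $O(p^2\log\frac1\varepsilon)$ | removed after $O(p\log\frac1\varepsilon)$ steps, up to a constant mean error |
| any algorithm | $2^{-14}p^2\log\frac1\varepsilon\,/\log^3T$ | features useless for $T$ steps |
| any algorithm | $p^{2-\delta}\log\frac1\varepsilon$ | features useless for $\varepsilon^{-\delta/160}$ steps |

*Table 1: Main results. The second row assumes that $T$ is a power of two, $\log T\le\sqrt p/64$ and $\varepsilon\le p^{-20\log T}$. The third assumes $2^{-p^{\delta/8}}\le\varepsilon\le p^{-20}$.*

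The first two rows show that the memory of least squares is optimal here up to a factor $O(\log^3T)$, numerical precision included.

**Earlier work.** Raz (2016, 2017) proved exponential memory-sample gaps over finite fields and drew consequences for bounded-storage cryptography (Maurer, 1992). Over the reals, gradient descent makes progress with little memory, which changes the problem. For independent isotropic Gaussian data, Sharan et al. (2019) obtained a gap of $\log\log\frac1\varepsilon$ in the number of samples needed for accuracy $\varepsilon$, and OpenAI (2026a,b) raised it to $\log\frac1\varepsilon$. Dagan et al. (2019) proved that one pass over $O(p)$ equations requires quadratic memory.

Larger gaps are known for convex feasibility, where an oracle answers the queries of the algorithm. Blanchard (2024) obtained bounds polynomial in $1/\varepsilon$, for memory below $p^{2}$ in the deterministic case and below $p^{5/4}$ in the randomized case. With $m$ numbers of $\log\frac1\varepsilon$ bits, Yu and Blanchard (2026) obtained a bound exponential in $\tilde\Omega((p^2/m)^{1/8})$. Our bound is exponential in $(p^2/m)^{1/3}$, although the models differ. The main difference is in the conclusion. These works show that one task is hard. We prove an indistinguishability statement, which applies to all tasks at once.

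Section 2 fixes the model. Section 3 treats least-squares-based algorithms, and Section 4 treats all algorithms with less memory. Section 5 shows that off-policy sampling can produce the same effect with well-conditioned features. Section 6 concludes, and the longer proofs are in the appendices.

## 2. Background

Consider an MDP with finite state space $S$ and discount factor $\gamma<1$, a target policy $\pi$ with value function $V^\pi$, and a behavior policy $\pi_0$. The importance ratio is $\rho_t=\pi(a_t|s_t)/\pi_0(a_t|s_t)$. Except in Section 5, the features $\phi(s)\in\mathbb R^p$ have Euclidean norm $|\phi(s)|\le1$, and we write $\phi_t=\phi(s_t)$. The symbol $\log$ denotes the logarithm in base 2.

**Algorithms with bounded memory.** An *$M$-bit agent*, with $M\ge1$, keeps a state $m_t\in\{1,\dots,2^M\}$. At step $t$ it does the following.

1. It receives a feature vector $\psi_t$ and computes an output $o_t$ from $(m_{t-1},\psi_t)$.
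2. It receives a signal $e_t$ generated from the transition, typically $(a_t,r_t,\rho_t)$.
3. It computes $m_t$ from $(m_{t-1},\psi_t,e_t)$.

These computations are arbitrary measurable maps. They may depend on $t$, on the MDP, and on a random seed that is not charged to the memory.

The agent is *passive* if the actions come from $\pi_0$, and *active* if $o_t$ determines the action. An active agent can store information in its environment, so in that case we include $\lceil\log|S|\rceil$ in $M$. Implemented with $b$-bit numbers, TD($\lambda$), TDC($\lambda$), GTD2($\lambda$) and gBRM($\lambda$) are passive agents with $M=O(pb)$.

**Masked features.** A *mask* of length $T$ consists of:

- a $p\times p$ matrix $W$ with independent standard Gaussian entries;
- unit vectors $h_t=\sigma_t\bar h_t\in\mathbb R^p$ for $t\le T$, where the $\sigma_t$ are independent uniform signs.

The matrix $W$, the sequence $(\bar h_t)$ and the signs are independent of each other and of the randomness of the MDP and the agent. For $0<\varepsilon\le1/p$, the agent receives
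$$\psi_t=(h_t,y_t),\qquad y_t=Wh_t+\varepsilon\phi_t.\tag{1}$$
Once the mask is drawn, these are ordinary features of the MDP whose state is $(s_t,t)$. If $V^\pi=\theta^T\phi$, then
$$V^\pi(s_t)=\vartheta^T\psi_t\quad\text{with}\quad\vartheta=\varepsilon^{-1}(-W^T\theta,\;\theta).\tag{2}$$

The *blind version* of an agent uses the same maps but receives $y_t=Wh_t$. Its features are then a private source of noise, and it learns about the trajectory only through the signals $e_t$.

## 3. Least-squares-based algorithms

The results of this section hold for every mask. We first remove the mask by a regression, and then show that on-policy LSTD($\lambda$) needs no such preprocessing.

### 3.1 Removing the mask

Let $\mu=\varepsilon^2/p$, and define
$$\Sigma_t=\mu I+\sum_{j\le t}h_jh_j^T,\qquad Y_t=\sum_{j\le t}y_jh_j^T,\qquad \hat\phi_t=\varepsilon^{-1}\big(y_t-Y_t\Sigma_t^{-1}h_t\big).$$
Both matrices can be updated recursively.

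**Proposition 1.** *Whether the agent is passive or active, for all $n\le T$,*
$$\sum_{t\le n}E|\hat\phi_t-\phi_t|^2\le2p\ln(1+n/\varepsilon^2).$$

*Proof.* Write $v=\Sigma_t^{-1}\bar h_t$, which depends on neither $W$ nor the signs. By Equation (1),
$$\sigma_t(\hat\phi_t-\phi_t)=\frac\mu\varepsilon Wv-\sum_{j\le t}\sigma_j\phi_j\,(\bar h_j^Tv).$$
Condition on $(\bar h_j)$. The sum has orthogonal increments, because $\sigma_j$ is independent of $\phi_j$ and of the past. Since $E|Wv|^2=p|v|^2$, the mean squared error is at most
$$2\mu|v|^2+2\sum_{j\le t}(\bar h_j^Tv)^2=2h_t^T\Sigma_t^{-1}h_t\le2\ln\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
Sum over $t$ and use $\det(\Sigma_n/\mu)\le(1+n/(p\mu))^p$. ∎

### 3.2 LSTD($\lambda$) on masked features

On-policy LSTD($\lambda$) (Bradtke and Barto, 1996; Boyan, 2002) uses the traces $z_j=\gamma\lambda z_{j-1}+\psi_j$, with $z_0=0$, and computes
$$\theta_t=A_t^{-1}\sum_{j<t}z_jr_j,\qquad A_t=\mu I+\sum_{j<t}z_j(\psi_j-\gamma\psi_{j+1})^T.$$
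Let $\hat V_t$ be $\theta_t^T\psi_t$ clipped to $[-1,1]$, and let $\hat V_t=0$ if $A_t$ is singular. The next result is proved in Appendix A.

**Proposition 2.** *Assume that $\pi_0=\pi$, $|r_t|\le1$, and $V^\pi=\theta^T\phi$ with $|\theta|\le1$. There is an absolute constant $C$ such that, for all $\lambda\in[0,1]$ and $n\le\min(T,e^{p/2})$,*
$$\sum_{t\le n}E\big(\hat V_t-V^\pi(s_t)\big)^2\le\frac{C\,p^2\ln^2(n/\varepsilon)}{(1-\gamma)^4}.$$

Both procedures can be run in finite precision. We have $\|W\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$. On this event, the stored sums and the inverses used in the proofs are bounded by polynomials in $n/\varepsilon$, for fixed $\gamma$. Rounding the sums to $O(\log(n/\varepsilon))$ bits and clipping the outputs therefore preserves both bounds up to a constant factor, for $n\le e^{p/2}$. In the next section $T\le\min(1/\varepsilon,e^{p/2})$, so $O(p^2\log\frac1\varepsilon)$ bits suffice.

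## 4. Gradient-based and other algorithms with less memory

The following theorem is our main result.

**Theorem 3.** *Let $K\ge2$, $L\ge1$ and $p\ge2^{11}KL^2$ be integers, and let $T=K^L$. There is a mask of length $T$, whose law depends only on $(p,K,L)$, with the following property. Assume that*
$$\log\frac1\varepsilon\;\ge\;10L\log p+2^{11}K^2L^3\,\frac M{p^2}.\tag{3}$$
*Then for every finite MDP, every feature map with $|\phi|\le1$, every passive or active $M$-bit agent and every $t\le T$, the laws of $(s_t,m_{t-1},\psi_t,o_t,e_t)$ for the agent and for its blind version are within $1/T$ in total variation.*

In particular, consider any loss with values in $[0,1]$ that depends on these variables. Its expected sum over all $T$ steps differs by at most $1$ between the agent and its blind version. We then say that the agent is *blind for $T$ steps*.

**Corollary 4.**

*(a) If $T=2^L$, $1\le L\le\sqrt p/64$ and $\varepsilon\le p^{-20L}$, there is a mask under which every agent with $M\le2^{-14}L^{-3}p^2\log\frac1\varepsilon$ is blind for $T$ steps.*

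*(b) If $0<\delta\le1$ and $2^{-p^{\delta/8}}\le\varepsilon\le p^{-20}$, there is a mask under which every agent with $M\le p^{2-\delta}\log\frac1\varepsilon$ is blind for at least $\varepsilon^{-\delta/160}$ steps.*

*Proof.* For (a), take $K=2$. For (b), take $K=\lceil p^{\delta/4}\rceil$ and $L=\lfloor\log\frac1\varepsilon/(20\log p)\rfloor$. Then $L\le p^{\delta/8}/(20\log p)$, and $L\ge\log\frac1\varepsilon/(40\log p)$ gives $K^L\ge\varepsilon^{-\delta/160}$. In both cases $p\ge2^{11}KL^2$, and each term on the right of Equation (3) is at most $\frac12\log\frac1\varepsilon$. ∎

The cost of being blind depends on how much past rewards and actions reveal about the current state. For an extreme example, let the states be independent uniform signs, with $r_t=s_t$ and $\phi(s)=(s,0,\dots,0)$. Then $V^\pi(s)=s$. Every agent satisfying Equation (3) has expected total squared error at least $T-4$, whereas LSTD($\lambda$) has $O(p^2\log^2\frac1\varepsilon)$.

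The blind period cannot be longer than a polynomial in $p/\varepsilon$. To see this, fix a unit vector $\theta$ and regress $\theta^Ty_t$ on $h_t$ by stochastic gradient descent from $0$, with step $\alpha\le1$. Let $g_t$ be the error made in predicting $\theta^TWh_t$. Because of the random signs, the expected squared distance to $W^T\theta$ decreases by at least $\alpha Eg_t^2-\alpha^2\varepsilon^2$ at each step. Hence $\sum_{t\le n}Eg_t^2\le p/\alpha+\alpha\varepsilon^2n$. With the best $\alpha$, this recovers $\theta^T\phi_t$ on average once $n\gg p/\varepsilon^2$.

The proof of Theorem 3 has three steps:

1. Confine $h_t$ to a subspace that moves at $L$ nested time scales.
2. Show that each move acts, for a bounded memory, like adding fresh Gaussian noise to the relevant part of $W$.
3. Carry this noise down to a single time step, where it covers the term $\varepsilon\phi_t$.

Recycling randomness that a small memory cannot retain is the idea behind the generator of Nisan (1992). Subspaces resampled at nested time scales also appear in Blanchard (2024).

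### 4.1 Construction of the mask

Set $d=32\lfloor p/(256KL)\rfloor$ and $n_k=d(1+kK)$. Then
$$d\ge\frac p{16KL}\ge128L\qquad\text{and}\qquad n_L\le\frac p4.\tag{4}$$

A *level-$k$ stream* is a random sequence of $K^k$ unit vectors of $\mathbb R^{n_k}$. The level-0 stream is the first basis vector multiplied by a uniform sign.

For $k\ge1$, split the $n_k$ coordinates into a set $I_0$ of size $n_{k-1}$ and sets $I_1,\dots,I_K$ of size $d$. Draw independently:

- a uniform (Haar) orthogonal matrix $Q_0$ of size $n_k$;
- for each $1\le i\le K$, a matrix $O_i$ that is uniform orthogonal on the coordinates $I_0\cup I_i$ and is the identity on the others;
- $K$ streams of level $k-1$.

Let $Q_i=Q_{i-1}O_i$, and let $G_i$ consist of the columns of $Q_i$ indexed by $I_0$. The level-$k$ stream has $K$ consecutive *blocks*. Block $i$ is the image under $G_i$ of the $i$-th stream of level $k-1$.

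The mask uses the level-$L$ stream, padded with zeros. Its signs $\sigma_t$ are those drawn at level 0.

### 4.2 One move of the subspace

Let $n\ge2$ and $N=n+d\le p$. Let $w$ be standard Gaussian in $\mathbb R^N$, and let $G,G'$ be uniform $N\times n$ matrices with orthonormal columns, all independent. Let $m$ be a function of $(G,G^Tw)$ with at most $2^M$ values. It represents the memory before the move, while $(G',G'^Tw)$ represents the data after it.

We need two lemmata, proved in Appendix B. The first says that $w$ cannot be located precisely. Its high-moment argument is close in spirit to those of Raz (2017), Sharan et al. (2019) and OpenAI (2026a,b).

**Lemma 5.** *Let $X$ be a fixed subspace of dimension $d+1$. Let $\hat w$ be a possibly randomized function of $m$ and of the projection of $w$ on $X^\perp$. For all $\tau>0$,*
$$P(|\hat w-w|\le\tau)\le\big(\tau\sqrt p\;2^{4M/d^2}\big)^{d/2}.$$

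The second lemma inserts noise after the move. Adding one Gaussian would cause an error too large to be repeated $T$ times, so we use a signed combination of Gaussians. Write
$$J=d/32,\qquad\eta=p^{-4}2^{-8M/d^2},\qquad c_j=2(-1)^{j+1}\binom{2J}{J+j}\Big/\binom{2J}J\quad(1\le j\le J).$$
Note that $\sum_jc_j=1$ and $|c_j|\le2$.

**Lemma 6.** *Let $F$ be measurable with values in $[0,1]$, and set $\Psi(\xi)=E\,F(m,G',G'^Tw+\xi)$. If $Z$ is standard Gaussian in $\mathbb R^n$, then*
$$\Big|\Psi(0)-\sum_{j=1}^Jc_j\,E\,\Psi(j\eta Z)\Big|\le p^{-2J}.$$

### 4.3 The whole trajectory

A *test* starts from a fixed state, reads $(h_t,y_t)$ for $t=1,\dots,T$, updates an $M$-bit state $m_t$ by deterministic maps, and returns a function of $m_T$ with values in $[0,1]$. Applying Lemma 6 at each level gives the following result, proved in Appendix C.

**Proposition 7.** *Under the assumptions of Theorem 3, consider a test and arbitrary maps $v_t$ from its states to $[-\varepsilon,\varepsilon]^p$. Feeding the test $y_t=Wh_t+v_t(m_{t-1})$ instead of $y_t=Wh_t$ changes its expected output by at most $1/T$.*

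*Proof of Theorem 3.* Fix $t$ and a measurable set $\mathcal E$. Condition on the seed of the agent and on the random numbers that drive the MDP and $\pi_0$. These are independent of the mask.

For a passive agent, the trajectory is now fixed. For an active agent, we include the current state of the MDP in the memory. In both cases the interaction is a test, and $\varepsilon\phi_j$ is a function of the state of this test before step $j$.

Let the test record at step $t$ whether $(s_t,m_{t-1},\psi_t,o_t,e_t)\in\mathcal E$, and return this bit. Apply Proposition 7 and average over the conditioning. ∎

## 5. Off-policy learning with well-conditioned features

The masked features are badly conditioned, and the parameter in Equation (2) is large. Off-policy, neither property is needed: the mask can be placed in the differences $\phi(s)-\gamma\phi(s')$.

Here we use the form of off-policy LSTD($\lambda$) in which the ratio multiplies the whole temporal difference, as in Yu (2017). It solves $A\theta=b$, where
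$$z_i=\gamma\lambda\rho_{i-1}z_{i-1}+\phi_i,\qquad A=\sum_i\rho_iz_i(\phi_i-\gamma\phi_{i+1})^T,\qquad b=\sum_i\rho_iz_ir_i.$$
Geist and Scherrer (2013) do not multiply $\phi_i$ by $\rho_i$. The two forms have the same mean, but the exact recovery below requires the present one.

Take $p,K,L,T,M,\varepsilon$ as in Theorem 3, with $T\ge p$. Let $H\ge\log T+7$ be an integer, $\gamma=1-1/H$ and $T'=p\lfloor T/p\rfloor$. Draw independently the mask, a uniform unit vector $\theta$, and vectors $\zeta_t$ uniform in $[-1,1]^p$. Put
$$y_t=Wh_t+\varepsilon\zeta_t,\qquad x_t=y_t/|y_t|.$$
Let $f_t$ be $\sqrt p$ times the basis vector of index $t$ modulo $p$.

The states are the pairs $(t,j)$, with $t\in\{1,\dots,T'\}$ taken cyclically and $0\le j\le H$. We call $(t,0)$ a *root* and $(t,H)$ a *tip*. There are two actions.

- *Go* leads from $(t,j)$ to $(t,j+1)$ for $j<H$, and from a tip to $(t+1,0)$.
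- *Skip* leaves a root unchanged, and leads from any other state to $(t+1,0)$.

The target policy always plays *go*, and the behavior policy is uniform, so $\rho_i\in\{0,2\}$. The features are
$$\phi(t,0)=f_t,\qquad\phi(t,j)=\gamma^{-j}(f_t-x_t)\quad(j\ge1).$$
The reward is $0$ for *skip* and $\theta^T(\phi(s)-\gamma\phi(s'))$ for *go*. Hence $V^\pi=\theta^T\phi$.

**Theorem 8.** *For this random MDP:*

*(a) The stationary second moment of the features under $\pi_0$ lies between $\frac12I$ and $64I$.*

*(b) From any given root and for any $\lambda$, LSTD($\lambda$) returns $\theta$ with probability at least $0.9$, at a stopping time of mean at most $4p$. Accuracy $\varepsilon$ requires only $O(p^2\log\frac1\varepsilon)$ bits.*

*(c) If $\hat\theta$ is computed from an $M$-bit memory after $T$ transitions from $(1,0)$, then $E|\hat\theta-\theta|^2\ge\frac12$.*

*Proof.* (a) In one tour, each root is visited twice on average, and $(t,j)$ is visited $2^{1-j}$ times for $j\ge1$. So $t$ is uniform and independent of $j$, and the roots carry at least half of the mass. The average of $f_tf_t^T$ is $I$, which gives the lower bound. The upper bound follows from $\gamma^{-H}\le4$ and $|x_t|=1$.

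(b) Stop when *go* has been played at $p$ roots. This takes at most $4p$ steps on average. With probability at least $1-p2^{-H}\ge1-2^{-7}$, no *go* is played at a tip. Roots are then entered only by *skip*, which cuts the trace. Therefore $A=2\sum f_tx_t^T$, summed over $p$ consecutive values of $t$, and $b=A\theta$.

For a unit vector $u$, the density of $u^T\zeta_t$ is at most $\sqrt p/2$. Thus, with probability at least $1-p^{-1/2}$, each of these $p$ vectors $y_t$ is at distance at least $\varepsilon p^{-2}$ from the span of the others. Their smallest singular value is then at least $\varepsilon p^{-5/2}$. When $\|W\|\le3\sqrt p$ we have $|y_t|\le p$, so $\|A^{-1}\|\le p^3/\varepsilon$. This proves the recovery and also bounds the effect of rounding.

(c) We may assume $|\hat\theta|\le1$. Each value of $t$ uses at least two transitions and $T'>T/2$, so no $x_t$ is reused in a second tour. Fix $\theta$, the $\zeta_t$, the actions and the seed. On reading $y_t$, a test can simulate all transitions that leave the states $(t,\cdot)$. It finally returns $|\hat\theta-\theta|^2/4$. By Proposition 7, replacing $y_t$ by $Wh_t$ changes $E|\hat\theta-\theta|^2$ by at most $4/T$.

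After this replacement, all $x_t$ lie in a subspace of dimension at most $p/4$ that is independent of $\theta$. With probability at least $1-2^{-7}$ over the actions, no *go* is played at a tip. The observations then depend on $\theta$ only through its projection on this subspace. The remaining component is conditionally symmetric and has mean squared norm at least $3/4$. Hence $E|\hat\theta-\theta|^2\ge\frac34(1-2^{-7})-4/T\ge\frac12$. ∎

For instance, let $K=2$, $H=L+7$ and $\varepsilon=p^{-20L}$, with $\log p\le L\le\sqrt p/64$. Then LSTD($\lambda$) uses $O(p)$ transitions and $O(p^2H\log p)$ bits. Every algorithm with at most $p^2/(128H^2)$ bits needs more than $2^{H-7}$ transitions, whatever traces or gradient corrections it uses.

## 6. Conclusion and Future Work

We have described one linear transformation of the features, applicable to every finite MDP, that least squares undoes quickly and that blinds all algorithms with substantially less memory for a long time. The difference between gradient-based and least-squares-based methods therefore cannot be removed in general by a better update rule.

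The mask is designed to be hard and has correlations at all time scales up to $T$. Our results thus say nothing about independent or rapidly mixing data, which is the setting of the conjecture of Sharan et al. (2019). The exponent $\delta/160$ has not been optimized, and we do not know whether the factor $\log^3T$ in Corollary 4(a) is necessary.

## Appendix A. Proof of Proposition 2

We use Theorem 1 of Abbasi-Yadkori et al. (2011). If $\delta_j$ are martingale differences bounded by $R$ and $v_j$ are predictable vectors, then with probability at least $1-\alpha$, for all $t$,
$$\Big|\sum_{j<t}v_j\delta_j\Big|^2_{\Gamma_t^{-1}}\le R^2\Big(\ln\det(\Gamma_t/\mu)+2\ln\frac1\alpha\Big),\qquad\Gamma_t=\mu I+\sum_{j<t}v_jv_j^T,$$
where $|v|_\Gamma^2=v^T\Gamma v$.

The event $\|W\|>3\sqrt p$ contributes at most $4ne^{-p/2}\le4$ to the total error. Condition on a mask outside this event. Then $\mu|\vartheta|^2\le10$ and $|\psi_t|^2\le17p$. Let
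$$C_t=\mu I+\sum_{j<t}\psi_j\psi_j^T,\qquad\ell_t=\psi_t^TC_t^{-1}\psi_t,\qquad\Lambda=2p\ln(1+9n/\mu)=O(p\ln(n/\varepsilon)).$$
We have $\sum_{t\le n}\ln(1+\ell_t)=\ln\det(C_{n+1}/\mu)\le\Lambda$, and so $\sum_{t\le n}\min(\ell_t,1)\le2\Lambda$.

Fix a vector $v$ and write $x_j=v^T\psi_j$. Exchanging the two sums in $A_t$ gives
$$v^TA_tv=|v|_{C_t}^2-\gamma(1-\lambda)\sum_{i<k<t}(\gamma\lambda)^{k-i-1}x_ix_k-\gamma x_t\sum_{i<t}(\gamma\lambda)^{t-1-i}x_i.$$
The kernel in the middle term has total mass at most $\gamma$, so this term is at most $\gamma|v|_{C_t}^2$ in absolute value. By Cauchy–Schwarz, the last term is at most $\sqrt{\ell_t/(1-\gamma)}\,|v|_{C_t}^2$. Call $t$ *regular* if $\ell_t\le(1-\gamma)^3/4$. For such $t$,
$$v^TA_tv\ge\tfrac{1-\gamma}2|v|_{C_t}^2.$$
At most $8\Lambda/(1-\gamma)^3$ steps are not regular, and each costs at most $4$.

The variables $\delta_j=r_j+\gamma V^\pi(s_{j+1})-V^\pi(s_j)$ are martingale differences bounded by $3$, and
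$$A_t(\theta_t-\vartheta)=\sum_{j<t}z_j\delta_j-\mu\vartheta.$$
Apply the quoted theorem with $\alpha=1/n$ and $v_j=(1-\gamma)z_j$. Since $v_j$ is a convolution of $(\psi_j)$ with a kernel of mass at most $1$, we have $\Gamma_t\preceq C_t$. Thus, with probability at least $1-1/n$, every regular $t$ satisfies $|\theta_t-\vartheta|_{C_t}^2=O(\Lambda/(1-\gamma)^4)$. The squared prediction error is at most $\ell_t$ times this quantity. Summing over $t$ gives the result. ∎

## Appendix B. Proofs of Lemmata 5 and 6

**Proof of Lemma 5.** By conditioning on its randomness, we may assume that $\hat w$ is deterministic. Let $U=\ker G^T$, a uniform subspace of dimension $d$, and let $v=GG^Tw$. Given $(G,v)$, the vector $w-v$ is standard Gaussian on $U$.

For each possible value $i$ of $m$, let $S_i$ be the set of $w$ for which the estimate computed with $i$ is within $\tau$ of $w$. Let $P_i=P(w\in S_i\mid U,v)$ and $q=d/2$. Since $m$ is a function of $(G,v)$,
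$$P(|\hat w-w|\le\tau)\le E\max_iP_i\le\Big(\sum_iE\,P_i^q\Big)^{1/q}.\tag{5}$$
Given $(U,v)$, let $g_1,\dots,g_q$ be independent standard Gaussians on $U$. Then $E\,P_i^q$ is the probability that $v+g_j\in S_i$ for all $j\le q$.

Condition on $v,g_1,\dots,g_{j-1}$, but not on $U$. Let $Y$ be the orthogonal complement of these vectors, of dimension $N-j$. By rotation invariance, $U$ is the sum of $\operatorname{span}(g_1,\dots,g_{j-1})$ and a uniform subspace of $Y$ of dimension $d-j+1$. So $g_j$ has two independent components. The first is standard Gaussian on this span. The second is rotation invariant in $Y$, with squared norm distributed as $\chi^2_{d-j+1}$.

The second component has the law of $\sqrt\beta$ times a standard Gaussian on $Y$, where $\beta$ is independent with law $\mathrm{Beta}\big(\frac{d-j+1}2,\frac{n-1}2\big)$. Given $\beta$, the vector $g_j$ is therefore Gaussian, with covariance at least $\beta$ times the projection on $v^\perp$.

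Choose a $d$-dimensional subspace $X_0$ of $X\cap v^\perp$. We can write $g_j=\sqrt\beta\,g+g'$, where $g$ is standard Gaussian on $X_0$ and independent of $g'$. Given $g'$, the projection of $v+g_j$ on $X^\perp$ is fixed, and so is the estimate. The event $v+g_j\in S_i$ then confines each coordinate of $g$ to an interval of length $2\tau/\sqrt\beta$. Its probability is at most
$$\min\big(1,(\tau/\sqrt\beta)^d\big)\le\tau^{d/2}\beta^{-d/4}.$$
Since $j\le d/2$,
$$E\beta^{-d/4}=\prod_{l=1}^{d/4}\frac{N-j-2l}{d-j+1-2l}\le p^{d/4}.$$
Multiplying over $j$ gives $E\,P_i^q\le(\tau\sqrt p)^{qd/2}$. The sum in Equation (5) has at most $2^M$ terms, which proves the lemma. ∎

**Proof of Lemma 6.** We use the Fourier argument for random projections of Kaufman (1968), which plays the role of the leftover hash lemma (Impagliazzo et al., 1989).

Set $\kappa_j=(-1)^j\binom{2J}{J+j}/\binom{2J}J$ for $|j|\le J$, and $D(\xi)=\sum_j\kappa_j\Psi(j\xi)$. By symmetry of $Z$, the quantity to be bounded is $|E\,D(\eta Z)|$.

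Fix $\xi$ with $\tau=|\xi|\le p\eta$. The law of $G'$ is invariant under multiplication on the right by an orthogonal matrix. After changing $F$, we may thus assume that $\xi$ is $\tau$ times the first basis vector.

Write $G'=(g,G'')$, where $g$ is the first column. Let $X=\ker G''^T$ and $\mathcal G=\sigma(m,G'',G''^Tw)$. Given $\mathcal G$, the vector $g$ is uniform on the unit sphere of $X$ and independent of $w$. Let $\tilde w$ be a conditionally independent copy of $w$ given $\mathcal G$. Then $w-\tilde w\in X$. Moreover, given $G''$, Lemma 5 applies to the estimate $\tilde w$. Integrating its tail bound gives
$$E|w-\tilde w|^{-d/4}\le2\big(\sqrt p\,2^{4M/d^2}\big)^{d/4}.$$

For $x\in X$ and $\nu=(d-1)/2$, the average of $e^{\mathrm ig^Tx}$ over $g$ equals $\Gamma(\nu+1)(2/|x|)^\nu\mathcal J_\nu(|x|)$, where the Bessel function $\mathcal J_\nu$ is bounded by $1$. This average therefore has modulus at most $\min(1,(d/|x|)^\nu)\le(d/|x|)^{d/4}$.

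Let $\chi$ be the characteristic function of $g^Tw$ given $(\mathcal G,g)$, and let $B=p^{3/2}2^{4M/d^2}$. Since $d/4=8J$,
$$E|\chi(\omega)|^2=E\,e^{\mathrm i\omega g^T(w-\tilde w)}\le\min\big(1,\,2(B/|\omega|)^{8J}\big).$$
By Fourier inversion, $g^Tw$ almost surely has a conditional density $f$ of class $C^{2J}$, with
$$E\|f^{(2J)}\|_\infty\le\frac1{2\pi}\int|\omega|^{2J}\min\big(1,\sqrt2(B/|\omega|)^{4J}\big)\,d\omega\le B^{2J+1}.$$

Given $(\mathcal G,g)$, the function $F$ depends only on the first coordinate $u$ of its last argument. Split it according to whether $|u|\le p$. We have the finite-difference bound
$$\Big|\sum_j\kappa_jf(u-j\tau)\Big|\le\tau^{2J}\|f^{(2J)}\|_\infty,$$
so the part with $|u|\le p$ contributes at most $2p\,\tau^{2J}B^{2J+1}$ to $|D(\xi)|$. Since $\tau\le p\eta=B^{-2}$, this is at most $2p^{5/2-3J}$. The other part contributes at most $2(2J+1)e^{-p^2/8}$, because $g^Tw$ is standard Gaussian and $J\tau\le p/2$.

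Finally, $P(|Z|>p)\le e^{-p^2/8}$, and $|D|\le2J+1$ everywhere. Hence
$$|E\,D(\eta Z)|\le2p^{5/2-3J}+3(2J+1)e^{-p^2/8}\le p^{-2J},$$
where we used $4\le J\le p/32$ and $p\ge2^{12}$. ∎

## Appendix C. Proof of Proposition 7

We first perturb a single number. Consider tests that read $(h_t,w^Th_t)$, where $(h_t)$ is a level-$k$ stream and $w$ is an independent standard Gaussian vector. Let $\Delta_k(s)$ be the supremum of the change in expected output caused by adding $v(m_{t-1})$ to the label $w^Th_t$ at one time $t$. The supremum is over all $M$-bit tests, all $t$, and all maps $v$ with $|v|\le s$. We claim that
$$\Delta_k(s)\le(p^2/\eta)^k\,s+p^{2k-2J}.\tag{6}$$

For $k=0$, the label is standard Gaussian and the shift is fixed, so $\Delta_0(s)\le s$. Let $k\ge1$, and suppose that $t$ belongs to block $j$. The shift can be viewed as part of the test, so we are comparing two tests on the same data.

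**Step 1: a perturbed experiment.** For $\xi_1,\dots,\xi_K\in\mathbb R^{I_0}$, define
$$x_0=Q_0^Tw,\qquad x_i=O_i^Tx_{i-1}+\xi_i,$$
and let $u_i$ be the restriction of $x_i$ to $I_0$. In block $i$, feed the test $(G_ih,\,u_i^Th)$, where $h$ runs through the $i$-th stream of level $k-1$. When all $\xi_i$ vanish, $u_i=G_i^Tw$ and this is the original experiment.

**Step 2: Lemma 6 applies to $\xi_i$.** Suppose that $\xi_1=\dots=\xi_{i-1}=0$ and that the later shifts are fixed. The matrix $Q_{i-1}$ is uniform and independent of $O_1,\dots,O_K$. We may therefore generate
$$Q_{i-1}=QP,\qquad O_i=P^TP',\qquad Q_i=QP',$$
where $Q$ is uniform, $P$ and $P'$ have the law of $O_i$, and these three matrices and the $O_l$ for $l\ne i$ are independent. The vector $Q^Tw$ is standard Gaussian and independent of all these matrices.

Condition on $Q$, on the $O_l$ for $l\ne i$, on all streams of level $k-1$, and on the coordinates of $Q^Tw$ outside $I_0\cup I_i$. Let $\bar w$ be the remaining coordinates. Let $G$ and $G'$ be the submatrices of $P$ and $P'$ with rows $I_0\cup I_i$ and columns $I_0$. Then
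$$u_{i-1}=G^T\bar w,\qquad u_i=G'^T\bar w+\xi_i.$$

No $O_l$ with $l\ne i$ acts on $I_i$. Running the recursions backward from $i-1$ shows that the earlier blocks are functions of $(G,G^T\bar w)$. Running them forward from $i$ shows that the other blocks are functions of $(G',G'^T\bar w+\xi_i)$. The output thus has the form required by Lemma 6, with $m$ the state of the test just before block $i$.

**Step 3: inserting noise at both ends of block $j$.** Apply Step 2 first with $i=j+1$ and then with $i=j$. If $j=K$, the first application is unnecessary: introduce a dummy shift $\xi_{K+1}$ and use $\sum_bc_b=1$.

Up to an error $(1+2J)p^{-2J}$, the expected output of each of the two tests equals $\sum_{a,b}c_ac_b\,\Psi_{ab}$. Here $\Psi_{ab}$ is its expected output when
$$\xi_j=a\eta Z,\qquad\xi_{j+1}=b\eta Z',$$
with $Z,Z'$ independent standard Gaussians and all other shifts zero.

**Step 4: isolating block $j$.** Fix $a,b\ge1$. Let $C$ be the $I_0\times I_0$ submatrix of $O_{j+1}^T$, with $C=0$ if $j=K$. Note that $\|C\|\le1$. Condition on $w$, $Q_0$, all $O_l$, all streams of level $k-1$ except the $j$-th, and the vector $C\xi_j+\xi_{j+1}$.

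The blocks before $j$ are now fixed. So are the blocks after $j$: the vector $x_{j+1}$ is fixed outside $I_{j+1}$, and no later matrix acts on $I_{j+1}$.

The conditional law of $\xi_j$ is Gaussian, with covariance
$$\eta^2\big(a^{-2}I+b^{-2}C^TC\big)^{-1}\succeq\tfrac{\eta^2}2I.$$
We can thus write $u_j=\bar u+\frac\eta2w^*$, where $w^*$ is standard Gaussian and independent of $\bar u$. Condition also on $\bar u$. The observations in block $j$ are
$$\big(G_jh,\;\bar u^Th+\tfrac\eta2\,w^{*T}h\big),$$
a fixed function of $(h,w^{*T}h)$. The state at the start of the block is fixed, and the output is a fixed function of the state at its end.

This is a test at level $k-1$, with the shift multiplied by $2/\eta$. The two values of $\Psi_{ab}$ therefore differ by at most $\Delta_{k-1}(2s/\eta)$. Consequently,
$$\Delta_k(s)\le4J^2\,\Delta_{k-1}(2s/\eta)+2(1+2J)p^{-2J}.$$
Since $8J^2\le p^2$ and $2(1+2J)\le p$, Equation (6) follows by induction.

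**Step 5: all rows and all times.** Equations (3) and (4) give $\varepsilon\le p^{-10L}2^{-8LM/d^2}$ and $J\ge4L$. By Equation (6),
$$\Delta_L(\varepsilon)\le p^{-4L}+p^{-6L}\le2p^{-4L}.$$
Now introduce the $pT$ scalar shifts of Proposition 7 one at a time. For a shift in coordinate $i$, condition on the other rows of $W$ and absorb the shifts already introduced into the test. What remains is a test of the kind just studied, with $w$ the $i$-th row of $W$. The total change is thus at most $2pT\,p^{-4L}$. Since $T\le p^L$, this is at most $1/T$. ∎
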